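# Quadratic Minimization with Bivalent Constraints: Short Proofs of the Global Optimality Characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give short proofs of two theorems of G. Li on quadratic minimization over $\{-1,1\}^n$. The main theorem characterizes global minimizers under quadratic equality constraints. We deduce it from one scalar identity, without Karush–Kuhn–Tucker (KKT) conditions. The second theorem turns this characterization into ordinary positive semidefiniteness when only bivalent constraints are present and the off-diagonal and linear coefficients are nonpositive. We prove it by writing the relevant quadratic form as a sum of squares, without matrix lifting, separation or duality. As a by-product, the first characterization extends to quadratic inequality constraints.

**Key words:** Bivalent quadratic programs, Global minimizers, Z-matrices, Sums of squares.

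**AMS subject classification:** 90C20, 90C26, 90C46

## 1 Introduction

We study the problem (QP) of minimizing a quadratic function over those points of $\{-1,1\}^n$ that satisfy finitely many quadratic equations. It contains the maximum cut problem and is therefore NP-hard. The question of interest is how to recognize, from the problem data, that a given feasible point is a global minimizer.

Using convex duality, Beck and Teboulle [1] obtained a sufficient condition and a separate necessary condition for problems with bivalent constraints alone. Pinar [2] extended the sufficient condition to (QP), and related multiplier conditions were developed by Jeyakumar, Rubinov and Wu [3]. Along a different line, Chen and Zhang [4] derived necessary and sufficient conditions for quadratic 0-1 problems from the theory of convex quadratic maximization.

Our subject is the work of Li [5]. Its main theorem [5, Theorem 3.1] says that a feasible point is a global minimizer of (QP) exactly when an explicit matrix is positive semidefinite over an explicit finite set. The proof there has three stages. It recasts (QP) as a nonlinear program and proves a criterion for its KKT points. It then constructs multipliers showing that every feasible point is a KKT point. Finally, it closes a cycle of implications.

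A second result [5, Theorem 4.1] concerns bivalent constraints alone, with nonpositive off-diagonal and linear coefficients. There, the finite set can be replaced by the whole space. The proof homogenizes the problem, establishes the convexity of a joint range by lifting to matrices, and applies the separation theorem. One can also reach this result by combining the exactness theorem for semidefinite relaxations of Kim and Kojima [6] with semidefinite duality (for the latter step, see [7, Lemma 1]).

We make three contributions. First, we prove the main theorem of [5], under the same hypotheses, by one substitution in the expansion of a quadratic function. Secondly, we prove the second theorem by a single comparison with the all-ones vector. Thirdly, we observe that the first argument also covers quadratic inequality constraints, a case raised as a question in [5, Section 6]. No outside result is used in any proof.

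The ingredients are classical. Exchanging linear terms and diagonal quadratic terms in binary variables goes back at least to Hammer and Rubin [8]. The sum of squares in Section 4 is the usual formula for a graph Laplacian, whose role in optimality certificates for maximum cuts is well known; see [9] and [7, Section 2.1]. What we offer is the shorter route to the theorems of [5].

Section 2 sets up the notation. Section 3 proves the main theorem, and Section 4 treats the Z-matrix case. Section 5 deals with linear equations and quadratic inequalities. Section 6 contains closing remarks.

## 2 Preliminaries

We write $S^n$ for the real symmetric $n\times n$ matrices, $e$ for the all-ones vector, and $\operatorname{diag}(u)$ for the diagonal matrix with diagonal $u$. A matrix $P\in S^n$ is *positive semidefinite over* $C\subseteq\mathbb{R}^n$ if $v^TPv\ge0$ for all $v\in C$. When $C=\mathbb{R}^n$, we write $P\succeq0$.

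Let $A,B_i\in S^n$, $a,b_i\in\mathbb{R}^n$ and $\alpha,\beta_i\in\mathbb{R}$, for $i=1,\dots,m$. Put
$$f(x)=x^TAx+2a^Tx+\alpha,\qquad g_i(x)=x^TB_ix+2b_i^Tx+\beta_i .$$
The problem under study is
$$(QP)\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)=0,\ i=1,\dots,m,\qquad x\in\{-1,1\}^n,$$
and $F$ denotes its feasible set.

For $\bar x\in\{-1,1\}^n$ and $\mu\in\mathbb{R}^m$, the objects appearing in [5] are $\bar X=\operatorname{diag}(\bar x)$, the matrices
$$M=A-\operatorname{diag}(\bar XA\bar x+\bar Xa),$$
$$M(\mu)=M+\sum_{i=1}^m\mu_i\big(B_i-\operatorname{diag}(\bar XB_i\bar x)-\bar X\operatorname{diag}(b_i)\big),$$
and the set
$$Z(\bar x)=\{v\in\mathbb{R}^n:\ 2(B_i\bar x+b_i)^Tv+v^TB_iv=0\ \text{ for all } i,\quad 2\bar x_jv_j+v_j^2=0\ \text{ for all } j\}.$$

## 3 The Characterization of Global Minimizers

Between two points of $\{-1,1\}^n$, the increment of a quadratic function is a homogeneous quadratic form in the displacement.

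**Lemma 3.1.** *Let $q(x)=x^TQx+2c^Tx+\kappa$ with $Q\in S^n$. Let $x,\bar x\in\{-1,1\}^n$ and $v=x-\bar x$. Then*
$$q(x)-q(\bar x)=v^T\big(Q-\operatorname{diag}(\bar XQ\bar x+\bar Xc)\big)v. \tag{1}$$

*Proof.* Each $v_j$ is $0$ or $-2\bar x_j$, so $2v_j=-\bar x_jv_j^2$. Hence
$$q(x)-q(\bar x)=v^TQv+\sum_{j=1}^n(Q\bar x+c)_j\,2v_j=v^TQv-\sum_{j=1}^n\bar x_j(Q\bar x+c)_j\,v_j^2. \qquad\square$$

The main theorem follows at once.

**Theorem 3.1** ([5, Theorem 3.1]). *For a feasible point $\bar x$ of (QP), the following are equivalent:*

(i) *$\bar x$ is a global minimizer of (QP);*

(ii) *$M$ is positive semidefinite over $Z(\bar x)$;*

(iii) *$M(\mu)$ is positive semidefinite over $Z(\bar x)$ for some $\mu\in\mathbb{R}^m$.*

*Proof.* Since $\bar x\in F$, the equations defining $Z(\bar x)$ read $g_i(\bar x+v)=0$ and $(\bar x_j+v_j)^2=1$. Thus $Z(\bar x)=F-\bar x$. For $q=f+\sum_i\mu_ig_i$, the matrix in (1) is $M(\mu)$, and $q=f$ on $F$. Therefore
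$$(x-\bar x)^TM(\mu)(x-\bar x)=f(x)-f(\bar x)\qquad\text{for all }x\in F,\ \mu\in\mathbb{R}^m. \tag{2}$$
As $M=M(0)$, each of (i), (ii) and (iii) says that the quantity in (2) is nonnegative for every $x\in F$. $\square$

Identity (2) can also be assembled from equations (3) and (5) of [5], which rest on the stationarity of a Lagrangian. Lemma 3.1 gives it directly, so the $n$ multipliers for the bivalent constraints need not be constructed or verified. Reading the theorem off the identity also removes the need to prove the implications separately.

By (2), "some $\mu$" may be replaced by "every $\mu$" in (iii). The choice of $\mu$ matters only when $Z(\bar x)$ is enlarged, as in the following sufficient condition.

**Corollary 3.1** ([5, Corollary 3.1]). *If $\bar x\in F$ and $M(\mu)\succeq0$ for some $\mu\in\mathbb{R}^m$, then $\bar x$ is a global minimizer of (QP).*

*Proof.* Statement (iii) of Theorem 3.1 holds. $\square$

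**Example 3.1.** We illustrate (2) with the matrix data of [5, Example 3.1]:
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad a=(1,1)^T,\quad B_1=0,\quad b_1=(1,-1)^T,\quad \alpha=\beta_1=0 .$$
Here $f(x)=2x_1x_2+2x_1+2x_2$ and $F=\{e,-e\}$. At $\bar x=-e$,
$$M(\mu)=\begin{pmatrix}\mu&1\\1&-\mu\end{pmatrix},\qquad (2e)^TM(\mu)(2e)=8=f(e)-f(-e).$$
So $\bar x$ is the global minimizer. Since $\det M(\mu)<0$ for every $\mu$, the converse of Corollary 3.1 fails.

## 4 Positive Semidefiniteness in the Z-Matrix Case

We now take $m=0$, that is, we consider
$$(QP_b)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in\{-1,1\}^n .$$
The matrix $A\in S^n$ is a *Z-matrix* if $A_{jk}\le0$ whenever $j\ne k$.

**Theorem 4.1** ([5, Theorem 4.1]). *Let $A$ be a Z-matrix, let $a_j\le0$ for all $j$, and let $\bar x\in\{-1,1\}^n$. The following are equivalent:*

(i) *$\bar x$ is a global minimizer of $(QP_b)$;*

(ii) *$M$ is positive semidefinite over $\{v\in\mathbb{R}^n:2\bar x_jv_j+v_j^2=0,\ j=1,\dots,n\}$;*

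(iii) *$M\succeq0$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.1. If (i) holds, then
$$0\ \ge\ f(\bar x)-f(e)=\sum_{j\ne k}|A_{jk}|(1-\bar x_j\bar x_k)+2\sum_j|a_j|(1-\bar x_j).$$
Every summand is nonnegative, so every summand is zero. Consequently
$$M_{jj}=\sum_{k\ne j}|A_{jk}|\bar x_j\bar x_k+|a_j|\bar x_j=\sum_{k\ne j}|A_{jk}|+|a_j|,$$
while $M_{jk}=-|A_{jk}|$ for $j\ne k$. Thus, for all $v\in\mathbb{R}^n$,
$$v^TMv=\sum_{j<k}|A_{jk}|(v_j-v_k)^2+\sum_j|a_j|v_j^2\ \ge\ 0. \qquad\square$$

The proof shows why this class is tractable: the vector $e$ minimizes every term of $f$ simultaneously, and any other global minimizer must do the same.

As is customary for sign conditions of this kind (compare [10]), the hypotheses need only hold after some variables change sign.

**Corollary 4.1.** *Suppose that some $s\in\{-1,1\}^n$ satisfies $A_{jk}s_js_k\le0$ for all $j\ne k$ and $a_js_j\le0$ for all $j$. Then $\bar x\in\{-1,1\}^n$ is a global minimizer of $(QP_b)$ if and only if $M\succeq0$.*

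*Proof.* Let $S=\operatorname{diag}(s)$. The substitution $x=Sy$ replaces $A$, $a$, $\bar x$ and $M$ by $SAS$, $Sa$, $S\bar x$ and $SMS$. Theorem 4.1 applies to the new data, and $SMS\succeq0$ if and only if $M\succeq0$. $\square$

Such an $s$ always exists when $A$ is diagonal, so this includes [5, Corollary 4.1].

## 5 Linear Equations and Quadratic Inequalities

Let $(QP_l)$ be the problem of minimizing $f$ over $\{x\in\{-1,1\}^n:Hx=d\}$, where $H\in\mathbb{R}^{m\times n}$ and $d\in\mathbb{R}^m$.

**Corollary 5.1** ([5, Corollary 5.1]). *Let $\bar x$ be feasible for $(QP_l)$. If, for some $z\in\mathbb{R}^m$, the matrix $A-\operatorname{diag}(\bar XA\bar x+\bar Xa+\bar XH^Tz)$ is positive semidefinite over $\ker H$, then $\bar x$ is a global minimizer.*

*Proof.* This is the matrix in (1) for $q(x)=f(x)+2z^T(Hx-d)$. For feasible $x$, we have $x-\bar x\in\ker H$, so $f(x)-f(\bar x)=q(x)-q(\bar x)\ge0$. $\square$

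Lemma 3.1 does not refer to the constraints $g_i$, so inequalities cause no further difficulty. For $I\subseteq\{1,\dots,m\}$, put
$$G=\{x\in\{-1,1\}^n:\ g_i(x)\le0\ \text{ for } i\in I,\quad g_i(x)=0\ \text{ for } i\notin I\}.$$

**Corollary 5.2.** *For $\bar x\in G$, the following are equivalent:*

(i) *$\bar x$ minimizes $f$ over $G$;*

(ii) *$M$ is positive semidefinite over $G-\bar x$;*

(iii) *$M(\mu)$ is positive semidefinite over $G-\bar x$ for some $\mu\in\mathbb{R}^m$ with $\mu_i\ge0$ and $\mu_ig_i(\bar x)=0$ for all $i\in I$.*

*Proof.* Let $x\in G$, and let $\mu_i\ge0$ and $\mu_ig_i(\bar x)=0$ for all $i\in I$. Lemma 3.1 with $q=f+\sum_i\mu_ig_i$ gives
$$(x-\bar x)^TM(\mu)(x-\bar x)=f(x)-f(\bar x)+\sum_{i\in I}\mu_ig_i(x)\ \le\ f(x)-f(\bar x).$$
Hence (iii) implies (i). Equality holds for $\mu=0$, so (i) implies (ii). Taking $\mu=0$ also shows that (ii) implies (iii). $\square$

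## 6 Conclusion

The global optimality characterization of [5] follows from the relation $2v_j=-\bar x_jv_j^2$ for the displacement between two sign vectors. Its positive semidefinite form, for $(QP_b)$ with a Z-matrix and a nonpositive linear term, follows from one comparison with $e$.

These proofs also show the limits of the results. By (2), testing the general condition is the same task as comparing $f(\bar x)$ with every feasible value, and the same is true of Corollary 5.2. A computational gain can come only from replacing $F-\bar x$ by a more tractable set, as in Theorem 4.1 and Corollary 5.1. It would be useful to find further classes with constraints for which such a replacement loses nothing.
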